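\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\counterwithin{algorithm}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{ON THE ROW--COLUMN QUERY COMPLEXITY OF\\
$\ell_1$-BOUNDED BILINEAR SADDLE-POINT PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rows and columns of a matrix $A\in[-1,1]^{n\times m}$ must be read
to solve a convex--concave saddle-point problem with coupling $\langle Ax,y\rangle$
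over unit $\ell_1$ balls. Matrix games are the basic example. Classical sampling
reaches duality gap $\eps$ after $\tO(\eps^{-2})$ reads. We propose a doubly
stochastic primal--dual method that replaces sampled rows and columns by
predictions and reads them only occasionally. With high probability it reaches gap
$\eps$ after $\tO(d_\eps(A)+\eps^{-1})$ reads. Here $d_\eps(A)$ is a
log-determinant parameter bounded by the sup-norm metric entropy of
$\{Ax:\|x\|_1\le1\}$, up to constants. The method needs no information about the
structure of $A$. In particular, $\tO(\eps^{-1})$ reads suffice for totally
unimodular matrices and for matrices of normalized positive definite kernels,
however dense. Over all problems with a given bound on $d_\eps(A)$, the result is
optimal among randomized algorithms up to logarithmic factors. For each individual
matrix, $d_\eps(A)$ is also a worst-case lower bound, up to a logarithm, for
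linear-span methods such as doubly stochastic PDHG. The improvement concerns reads
of $A$ and not arithmetic operations.
\end{abstract}

\section{Introduction}

First-order methods such as the primal--dual hybrid gradient (PDHG) method
\cite{CP} access a coupling matrix only through matrix--vector products, and on
large instances these products are the bottleneck. Randomized variants work with
parts of the matrix. Stochastic PDHG (SPDHG) \cite{CERS} samples rows, and the
doubly stochastic method DSPDHG of Xiao and Liu \cite{XL} samples both rows and
columns. Two-sided sampling offers the hope of finishing before most of the matrix
has been seen. This is valuable when entries are expensive to obtain, as with
simulated payoffs or kernel evaluations.

The available $\cO(1/K)$ guarantees do not deliver this. If one primal and one dual
coordinate are updated per iteration, the constant in the ergodic bound of
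\cite{XL} on the unit $\ell_1$ balls is at least $4mn\max_{ij}|A_{ij}|$.
The variance-reduced methods of \cite{CJST19,CJST20} compute full products and so
read all of $A$. On the other hand, the sampling method of Grigoriadis and
Khachiyan \cite{GK} reads only $\cO(\eps^{-2}\log(m+n))$ rows and columns, but it
has the slow rate of stochastic approximation. We are led to ask: for which
matrices can a doubly stochastic method be both fast and nearly dimension-free, and
what determines how much of the matrix it must read?

We study this question for the problem
\begin{equation}\label{eq:problem}
\min_{\|x\|_1\le1}\ \max_{\|y\|_1\le1}\
\Phi(x,y):=g(x)+\langle Ax,y\rangle-f^*(y),
\end{equation}
where $g$ and $f^*$ are known convex functions, $A\in[-1,1]^{n\times m}$ is
unknown, and a \emph{query} returns one row or one column of $A$. The step sizes in
\cite{XL} are governed by the largest operator norm of a sampled submatrix
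$A_{IJ}$. Our answer also involves a maximum over submatrices, but it uses their
whole spectrum:
\begin{equation}\label{eq:d}
d_\eps(A):=\max_{I,J\ne\emptyset}\
\ln\det\Bigl(\Id+\frac{A_{IJ}^\top A_{IJ}}{\eps^2\,|I|\,|J|}\Bigr).
\end{equation}
We call this number the \emph{effective dimension} of $A$ at accuracy $\eps$. It
never exceeds $\eps^{-2}$. Below, $\tO$ hides powers of $\log((m+n)/(\eps\delta))$,
where $\delta$ is the failure probability. We obtain three groups of results.

\paragraph{General convex problems}
We give a method that, with probability $1-\delta$, solves \eqref{eq:problem} to
gap $\eps$ with
\[
\tO\bigl(d_\eps(A)+\eps^{-1}\bigr)
\]
queries (Theorem~\ref{thm:main}). It is not told $d_\eps(A)$, and $g,f^*$ need not
be separable. The bound remains true if $d_\eps(A)$ is replaced by the logarithm of
the number of sup-norm balls of radius $\eps$ needed to cover
$\{Ax:\|x\|_1\le1\}$.

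\paragraph{Fast rates for dense matrices}
If every $k\times k$ minor of $A$ is at most $\Delta^k$ in absolute value, for all
$k$, then $\tO((1+\Delta)/\eps)$ queries suffice. This covers totally unimodular
matrices, normalized kernel matrices, and matrices of bounded hereditary
discrepancy. For $0/1$ matrices of fixed VC dimension $v\ge2$ the bound is
$\tO(\eps^{-2v/(v+1)})$. To our knowledge, $\tO(\eps^{-2})$ was the best bound for
these classes with only logarithmic dependence on $m$ and $n$. A restarted scheme
converges linearly on strongly convex--concave problems with a sparse solution.

\paragraph{Lower bounds}
For small $\eps$ and $\ln(1+\eps^{-2})\le d\le\eps^{-2}$, any randomized algorithm
for the problems \eqref{eq:problem} with $d_\eps(A)\le d$ needs
$\Omega(d+\eps^{-1})$ queries (Theorem~\ref{thm:minimax}). Moreover, for
\emph{every} matrix $A\in[-1,1]^{n\times m}$ there is a linear system with matrix
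$A$ on which SPDHG, DSPDHG and all other linear-span methods started at zero must
use $d_\eps(A)$ rows and columns, up to a logarithmic factor and an additive
constant (Theorem~\ref{thm:span}). This holds even if they are tuned with full
knowledge of $A$.

\smallskip
The main idea is to use rows to predict columns, and columns to predict rows. We
construct an online predictor whose total squared error is small in \emph{each}
row, although the columns are chosen adaptively. A determinant accounts for the
extra reads that the predictor makes. Its predictions then serve as control
variates. The arithmetic cost, apart from proximal steps, is $m+n$ times a
polynomial in $\eps^{-1}$ and $\log((m+n)/\delta)$. The polynomial is larger than
in \cite{GK}, so we claim a saving in queries only.

\smallskip
\textbf{Related work.}
The closest algorithms are the sublinear methods of \cite{GK,NJLS,CHW}, whose
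sampling loop we retain. Carmon, Jin, Sidford and Tian \cite{CJST20} reduce the
cost per iteration for sparse matrices; their bounds either scale as $\eps^{-2}$ or
involve a full pass over $A$. Euclidean bounds for primal--dual coordinate methods
are compared in \cite{ACW}. Karmarkar, O'Carroll and Sidford \cite{KOS} solve games
with $\tO(\eps^{-2/3})$ full matrix--vector products, a much stronger oracle. They
also learn a model of $A$ while solving the game. Maiti et al.\ \cite{MBJR} bound
the number of entry queries for exact equilibria by $\tO(m+n)$ times a polynomial
in the support size. Covering numbers of matrices were used in \cite{ALS} to find
equilibria by enumeration, and discrepancy theory yields sparse approximate
strategies \cite{RR}. In those two works the matrix is given.

Several of our tools are borrowed. The prediction formula is a regularized cross
approximation \cite{GTZ}, and its error identity is known from online ridge
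regression \cite{ZK}. Log-determinant potentials appear in online row sampling
\cite{CMP}, and \eqref{eq:d} is a two-sided analogue of the maximum information
gain \cite{SKKS}. Doubling the sampling weight of a violated row follows Clarkson
\cite{Cl}. Reading a loss only with small probability comes from label-efficient
prediction \cite{CLS}, and the second-order correction in our entropic update comes
from \cite{CMS,HK}. What is new is the predictor with a guarantee for every row
(Lemmas~\ref{lem:error} and~\ref{lem:count}) and the query bounds that result.

Section~\ref{sec:prelim} fixes the model and bounds the effective dimension.
Section~\ref{sec:alg} describes the method, and section~\ref{sec:general} analyzes
it. Section~\ref{sec:linear} treats restarts. The lower bounds are in
section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation and query model}

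As in \cite{XL}, $A_i$ is the $i$th row of $A$, $A^j$ is its $j$th column, and
$A_{IJ}$ is the submatrix with rows $I\subseteq[n]$ and columns $J\subseteq[m]$.
Let $N:=m+n$, let $B_1^m$ be the unit $\ell_1$ ball of $\R^m$, and put
$B:=B_1^m\times B_1^n$. For $\bar z=(\bar x,\bar y)$ and $z=(x,y)$, set
\[
H(\bar z,z):=\Phi(\bar x,y)-\Phi(x,\bar y),
\qquad
G_B(\bar z):=\sup_{z\in B}H(\bar z,z).
\]
The supremum is over $z$ with $g(x)$ and $f^*(y)$ finite. An
\emph{$\eps$-solution} is a point $\bar z\in B$ with $G_B(\bar z)\le\eps$. When $g$
and $f^*$ are the indicators of the probability simplices, \eqref{eq:problem} is a
\emph{matrix game}, and $G_B(\bar z)=\max_i(A\bar x)_i-\min_j(A^\top\bar y)_j$ for
feasible $\bar z$.

\begin{assumption}\label{ass:basic}
All entries of $A$ lie in $[-1,1]$. The functions $g$ and $f^*$ are proper, convex
and lower semicontinuous, and their domains meet $B_1^m$ and $B_1^n$, respectively.
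\end{assumption}

An algorithm knows $m,n,g,f^*$ and learns about $A$ only by adaptive row and column
queries.

\begin{remark}\label{rem:scaling}
Other $\ell_1$ balls reduce to this case. Substitute $x=x^0+R_xx'$ and
$y=y^0+R_yy'$, and divide $\Phi$ by $R_xR_y$. The coupling matrix is unchanged. The
new linear terms involve $Ax^0$ and $A^\top y^0$, which cost one query per nonzero
coordinate of $(x^0,y^0)$. An $\eps$-solution of the new problem has gap at most
$\eps R_xR_y$ over the original balls.
\end{remark}

\subsection{Effective dimension}

Let $M_k$ be the largest absolute value of a $k\times k$ minor of $A$, with $M_0=1$
and $M_k=0$ for $k>\min\{m,n\}$. Define
\[
\Delta(A):=\max_{k\ge1}M_k^{1/k}.
\]
Let $C_\eps(A)$ be the least number of $\ell_\infty$ balls of radius $\eps$ that
cover $AB_1^m$.

\begin{lemma}\label{lem:dim}
For every real matrix $A$ and $\eps>0$, we have $d_\eps(A^\top)=d_\eps(A)$ and
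\begin{enumerate}
\item[(a)] $d_\eps(A)\le\eps^{-2}\max_{ij}A_{ij}^2$, and
$d_{\eps/c}(A)\le c^2d_\eps(A)$ for $c\ge1$;
\item[(b)] $\displaystyle d_\eps(A)\le
\ln\sum_{k\ge0}\Bigl(\frac{M_k}{\eps^kk!}\Bigr)^2\le\frac{2\Delta(A)}{\eps}$;
\item[(c)] $d_{2\eps}(A)\le2\ln C_\eps(A)+\ln(4/3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The logarithm in \eqref{eq:d} equals $\sum_l\ln(1+\sigma_l^2/(\eps^2|I||J|))$,
where $\sigma_l$ are the singular values of $A_{IJ}$. This gives the symmetry. Part
(a) follows from $\ln(1+w)\le w$ and $\ln(1+c^2w)\le c^2\ln(1+w)$ for $w\ge0$.

By the Cauchy--Binet formula, for $c>0$,
\[
\det(\Id+cA_{IJ}^\top A_{IJ})
=\sum_{k\ge0}c^k
\sum_{\substack{I'\subseteq I,\ J'\subseteq J\\|I'|=|J'|=k}}\det(A_{I'J'})^2
\le\sum_{k\ge0}\frac{(c|I||J|)^kM_k^2}{(k!)^2}.
\]
Taking $c=1/(\eps^2|I||J|)$ proves the first inequality in (b). The sum there is at
most $(\sum_k(\Delta(A)/\eps)^k/k!)^2=e^{2\Delta(A)/\eps}$, which proves the second.

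For (c), let $|I|=|J|=k$. The projection of $AB_1^m$ onto the coordinates in $I$
contains $A_{IJ}B_1^k$, whose volume is $2^k|\det A_{IJ}|/k!$. It is covered by
$C_\eps(A)$ cubes of volume $(2\eps)^k$. Hence $M_k/(\eps^kk!)\le C_\eps(A)$. Now
apply (b) at accuracy $2\eps$ and use $\sum_k4^{-k}=4/3$.
\end{proof}

\subsection{Ridge scores}

Fix $\theta>0$. For $I\subseteq[n]$ and $J\subseteq[m]$, define
\begin{align*}
D(I,J)&:=\det(\Id+\theta^{-1}A_{IJ}^\top A_{IJ}),\\
\phi_i(I,J)&:=A_{iJ}(\theta\Id+A_{IJ}^\top A_{IJ})^{-1}A_{iJ}^\top,\\
\psi_j(I,J)&:=A_{Ij}^\top(\theta\Id+A_{IJ}A_{IJ}^\top)^{-1}A_{Ij},\\
\pi_{ij}(I,J)&:=A_{iJ}A_{IJ}^\top(\theta\Id+A_{IJ}A_{IJ}^\top)^{-1}A_{Ij}.
\end{align*}
Empty sums are $0$ and empty determinants are $1$. All four quantities can be
computed from the rows in $I$ and the columns in $J$. We regard $\pi_{ij}$ as a
prediction of $A_{ij}$. The scores $\phi_i$ and $\psi_j$ measure how poorly row $i$
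and column $j$ are explained by $A_{IJ}$.

\begin{lemma}\label{lem:ridge}
The score $\phi_i(I,J)$ is nonincreasing in $I$ and nondecreasing in $J$, while
$\psi_j(I,J)$ is nondecreasing in $I$ and nonincreasing in $J$. For $i\notin I$ and
$j\notin J$,
\begin{gather}
D(I\cup\{i\},J)=(1+\phi_i(I,J))D(I,J),\qquad
D(I,J\cup\{j\})=(1+\psi_j(I,J))D(I,J),\label{eq:det}\\
(A_{ij}-\pi_{ij}(I,J))^2
=\theta\,(1+\psi_j(I,J))\,\bigl(\phi_i(I,J\cup\{j\})-\phi_i(I,J)\bigr).
\label{eq:ridge}
\end{gather}
\end{lemma}

\begin{proof}
The identities \eqref{eq:det} follow from the matrix determinant lemma and
$D(I,J)=\det(\Id+\theta^{-1}A_{IJ}A_{IJ}^\top)$. Put
$S:=\theta\Id+A_{IJ}A_{IJ}^\top$ and $c^\star:=S^{-1}A_{IJ}A_{iJ}^\top$. Completing
the square gives, for $c\in\R^I$,
\[
\theta\|c\|_2^2+\sum_{l\in J}(A_{il}-\langle c,A_{Il}\rangle)^2
=\theta\phi_i(I,J)+\langle c-c^\star,S(c-c^\star)\rangle .
\]
Thus $\theta\phi_i(I,J)$ is the minimum of the left side. Enlarging $I$ adds
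variables and enlarging $J$ adds nonnegative terms, which proves the monotonicity
of $\phi_i$. That of $\psi_j$ follows by transposition.

Finally, $\pi_{ij}(I,J)=\langle c^\star,A_{Ij}\rangle$. Write
$r:=A_{ij}-\pi_{ij}(I,J)$. Adding $j$ to $J$ raises the minimum by
\[
\min_w\bigl\{\langle w,Sw\rangle+(r-\langle w,A_{Ij}\rangle)^2\bigr\}
=\frac{r^2}{1+A_{Ij}^\top S^{-1}A_{Ij}},
\]
which is \eqref{eq:ridge}.
\end{proof}

\section{The Predictive Doubly Stochastic Method}\label{sec:alg}

\subsection{A column predictor}

The predictor receives a sequence of column \emph{requests}. Between requests it
defines a matrix $P$ of predictions, whose entries are evaluated only when needed.
It keeps the sets $I$ and $J$ of the rows and columns that it has read. Each unread
row $i$ has a probability $\rho_i$ and a \emph{snapshot} $I_i\subseteq I$, which is
the set of rows used to predict it.

\begin{algorithm}[h]
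\caption{Column predictor for $A$ with parameter $\theta$}\label{alg:pred}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $I=J=\emptyset$, and $I_i=\emptyset$, $\rho_i=1/n$ for
all $i\in[n]$
\STATE \textbf{Prediction:} $P_{ij}=A_{ij}$ if $i\in I$ or $j\in J$; otherwise
$P_{ij}$ is the projection of $\pi_{ij}(I_i,J)$ onto $[-1,1]$
\STATE \textbf{On a request for column $j$:} if $j\notin J$, read it and add it to
$J$; then run the following loop
\LOOP
\IF{some $l\notin J$ has $\psi_l(I,J)>1$}
\STATE read column $l$ and add it to $J$
\ELSIF{some $i\notin I$ has $\phi_i(I_i,J)>1$}
\STATE \emph{promote} $i$: set $I_i\gets I$; with probability $\rho_i$, read row $i$
and add it to $I$; set $\rho_i\gets\min\{1,2\rho_i\}$
\ELSE
\STATE leave the loop and wait for the next request
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Ties are broken by the smallest index, and each promotion uses a fresh coin. A row
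is read no later than its $(\lceil\log_2n\rceil+1)$th promotion, so the loop
terminates. Whenever a request arrives, we have
\begin{equation}\label{eq:invariant}
\phi_i(I_i,J)\le1\quad(i\notin I),
\qquad
\psi_j(I,J)\le1\quad(j\notin J).
\end{equation}

The snapshot of a row stays fixed between its promotions so that its errors
telescope through \eqref{eq:ridge}. Doubling $\rho_i$ limits each row to
logarithmically many snapshots. The difficulty is to show that few rows are read,
even though all $n$ rows may be promoted.

\subsection{The primal--dual iteration}

Let $\mathcal U_m$ be the set of probability vectors indexed by
$(j,s)\in[m]\times\{\pm1\}$. Define
\[
Eu:=\sum_{j,s}s\,u_{j,s}e_j,
\qquad
\omega(u):=\sum_{j,s}u_{j,s}\ln u_{j,s}.
\]
Then $E\mathcal U_m=B_1^m$ and $-\ln(2m)\le\omega\le0$. Given a step size $\eta>0$
and $a\in\R^m$, define the corrected loss vector $q(a)$ by
\[
q(a)_{j,s}:=\eta sa_j+\eta^2a_j^2 .
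\]
The same symbols are used in dimension $n$.

\begin{algorithm}[h]
\caption{One run with parameters $T,p,\theta,\eta$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:pred} for $A$, with predictions $P$, and a separate
copy for $A^\top$, with predictions $Q$
\FOR{$t=1,\dots,T$}
\STATE $u^t=\arg\min_{u\in\mathcal U_m}
\{\eta t\,g(Eu)+\sum_{\tau<t}\langle q(a^\tau),u\rangle+\omega(u)\}$ and $x^t=Eu^t$
\STATE $v^t=\arg\min_{v\in\mathcal U_n}
\{\eta t\,f^*(Ev)+\sum_{\tau<t}\langle q(b^\tau),v\rangle+\omega(v)\}$ and $y^t=Ev^t$
\STATE Draw independently $(j,s)\sim u^t$, $(i,s')\sim v^t$ and
$\xi_t\sim\mathrm{Bernoulli}(p)$
\STATE Set $a^t=s'\bigl(Q^i+\frac{\xi_t}{p}(A_i^\top-Q^i)\bigr)$ and
$b^t=-s\bigl(P^j+\frac{\xi_t}{p}(A^j-P^j)\bigr)$
\STATE If $\xi_t=1$, send the request $j$ to the first predictor and the request
$i$ to the second
\ENDFOR
\STATE \textbf{Output:} $\bar z=\frac1T\sum_{t=1}^T(x^t,y^t)$
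\end{algorithmic}
\end{algorithm}

In line 6, $P^j$ and $Q^i$ are columns of the predictions held \emph{before} the
requests in line 7. If $\xi_t=0$, the iteration makes no query. If $\xi_t=1$, the
row and column needed in line 6 are those requested in line 7, and we count them
there. Let $\mathcal F_t$ be the history up to the end of iteration $t$. Whatever
the predictions are,
\begin{equation}\label{eq:unbiased}
\E[a^t\mid\mathcal F_{t-1}]=A^\top y^t,
\qquad
\E[b^t\mid\mathcal F_{t-1}]=-Ax^t .
\end{equation}
The entropic proximal problems in lines 3 and 4 have unique solutions under
Assumption~\ref{ass:basic}. For matrix games they are explicit exponential-weights
updates.

\subsection{Choice of parameters}\label{sec:parameters}

For $\eps\in(0,1]$ and $\delta\in(0,1)$, let
\[
\lambda:=\lceil\ln(16N^2/\delta)\rceil,
\qquad
K_0:=\lceil60\lambda/\eps\rceil .
\]
Note that $\lambda\ge\max\{5,\ \ln(2N),\ \lceil\log_2N\rceil+1\}$. A \emph{run with
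budget $K$}, for an integer $K\ge K_0$, is Algorithm~\ref{alg:run} with
\begin{equation}\label{eq:parameters}
T=\max\Bigl\{K,\Bigl\lceil\frac{400\lambda}{\eps^2}\Bigr\rceil\Bigr\},
\qquad p=\frac KT,
\qquad \theta=\Bigl(\frac{\eps K}{40\lambda}\Bigr)^2,
\qquad \eta=\frac{12\lambda}{\eps T}.
\end{equation}
In particular, $\theta\ge2$.

The \emph{predictive doubly stochastic method} (PDSM) performs independent runs
with budgets $K_0,2K_0,4K_0,\dots$. It abandons a run as soon as either predictor's
own sets reach $|J|=4K$ or $|I|=25\lambda K$. It returns the output of the first
run that is completed.

\section{General Convex Convergence}\label{sec:general}

We first analyze a run that is never abandoned. Its accuracy holds for every matrix
with entries in $[-1,1]$. The effective dimension enters only when we show that a
large enough budget is not exhausted.

\subsection{Prediction errors}

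\begin{lemma}\label{lem:error}
Let $A\in[-1,1]^{n\times m}$. Suppose Algorithm~\ref{alg:pred} receives the
requests $j_1,j_2,\dots$, and let $P^{(k)}$ be its prediction just before request
$k$. For every outcome of the coins and every row $i$,
\[
\sum_k\bigl(A_{ij_k}-P^{(k)}_{ij_k}\bigr)^2
\le(\lceil\log_2n\rceil+1)(2\theta+4).
\]
\end{lemma}

\begin{proof}
Only requests that arrive while $i\notin I$ and $j_k\notin J$ contribute. Group
them by the number of promotions that row $i$ has had when they arrive. There are
at most $\lceil\log_2n\rceil+1$ groups, and $I_i$ is constant within a group.

Let $J$ be the column set when such a request arrives. By monotonicity and
\eqref{eq:invariant}, $\psi_{j_k}(I_i,J)\le\psi_{j_k}(I,J)\le1$. Projection onto
$[-1,1]$ does not increase the error, so \eqref{eq:ridge} gives
\[
\bigl(A_{ij_k}-P^{(k)}_{ij_k}\bigr)^2
\le2\theta\bigl(\phi_i(I_i,J\cup\{j_k\})-\phi_i(I_i,J)\bigr).
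\]
The score $\phi_i(I_i,J)$ is nonnegative and grows with $J$. Hence the increments
of all requests in the group except the last sum to at most the score at the
arrival of the last one. By \eqref{eq:invariant}, that score is at most $1$. The
last request contributes at most $4$, so the group contributes at most $2\theta+4$.
\end{proof}

\subsection{The number of reads}

The next lemma is the central estimate. The requests depend on the rows read
earlier, so $J$ is not independent of the coins. We deal with this by proving one
martingale bound for every set that $J$ could become.

\begin{lemma}\label{lem:count}
Suppose that each request to Algorithm~\ref{alg:pred} is chosen as a function of
$A$, the earlier coins, and independent randomness. With probability at least
$1-2e^{-\lambda}$, the following hold after every read:
\begin{align}
|J|&\le R+\log_2D(I,J),\label{eq:J}\\
|I|&\le6\ln D(I,J)+6|J|\ln m+8(\lambda+1),\label{eq:I}
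\end{align}
where $R$ is the number of requests received so far.
\end{lemma}

\begin{proof}
By \eqref{eq:det}, $D(I,J)$ starts at $1$ and never decreases. It at least doubles
whenever a column is read inside the loop. This proves \eqref{eq:J}.

Number the promotions $\nu=1,2,\dots$. Let $i_\nu$ be the promoted row, $I^\nu$ the
set $I$ just before its coin is tossed, $r_\nu$ the success probability of the
coin, and $\zeta_\nu\in\{0,1\}$ the outcome. For each fixed set $U\subseteq[m]$,
put
\[
\chi_\nu(U):=\mathbf 1\{\phi_{i_\nu}(I^\nu,U)>1\}.
\]
If there is no $\nu$th promotion, set $r_\nu=\zeta_\nu=\chi_\nu(U)=0$. Because $A$
and $U$ are fixed, $r_\nu$ and $\chi_\nu(U)$ are determined by the history before
coin $\nu$. Conditionally on that history,
\[
\E\,2^{\zeta_\nu}=1+r_\nu\le e^{r_\nu},
\qquad
\E\,2^{-\zeta_\nu}=1-r_\nu/2\le e^{-r_\nu/2}.
\]
Therefore the partial products of
\[
\prod_\nu2^{\zeta_\nu}e^{-r_\nu}
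\qquad\text{and}\qquad
\prod_\nu\bigl(2^{-\zeta_\nu}e^{r_\nu/2}\bigr)^{\chi_\nu(U)}
\]
are nonnegative supermartingales starting at $1$. Apply the maximal inequality for
nonnegative supermartingales at level $e^\lambda$ to the first, and at level
$e^{\lambda+1}m^{|U|}$ to the second. Since
$\sum_Um^{-|U|}=(1+1/m)^m\le e$, the following hold with probability at least
$1-2e^{-\lambda}$, for all $U$ and all initial segments of the promotions:
\begin{align}
\ln2\sum_\nu\zeta_\nu&\le\sum_\nu r_\nu+\lambda,\label{eq:m1}\\
\frac12\sum_\nu\chi_\nu(U)r_\nu
&\le\ln2\sum_\nu\chi_\nu(U)\zeta_\nu+|U|\ln m+\lambda+1.\label{eq:m2}
\end{align}

Work on this event. Fix a moment just after a read, let $I,J$ be the current sets,
and sum over the promotions made so far. Then $|I|=\sum_\nu\zeta_\nu$. By
\eqref{eq:det}, reading row $i_\nu$ multiplies $D(\cdot,U)$ by at least
$2^{\chi_\nu(U)}$. As $D(\emptyset,U)=1$,
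\begin{equation}\label{eq:m3}
\ln2\sum_\nu\chi_\nu(U)\zeta_\nu\le\ln D(I,U).
\end{equation}

Suppose that promotion $\nu$ has already been followed by another promotion of the
same row. The next such promotion was triggered by $\phi_{i_\nu}(I^\nu,J')>1$ for
the column set $J'\subseteq J$ of that time. By monotonicity, $\chi_\nu(J)=1$.
Moreover, the coin of that next promotion had success probability at most $2r_\nu$.
The first promotions of all rows have probabilities summing to at most $1$. Hence
\begin{equation}\label{eq:m4}
\sum_\nu r_\nu\le1+2\sum_\nu\chi_\nu(J)r_\nu .
\end{equation}
Combining \eqref{eq:m1}--\eqref{eq:m4} with $U=J$ yields
\[
|I|\ln2\le4\ln D(I,J)+4|J|\ln m+5(\lambda+1),
\]
which implies \eqref{eq:I}.
\end{proof}

\subsection{A second-order regret bound}

Lemma~\ref{lem:error} bounds realized squared errors separately in each coordinate.
We need a regret bound that uses only this information.

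\begin{lemma}\label{lem:regret}
Suppose Assumption~\ref{ass:basic} holds. Let $a^1,\dots,a^T\in\R^m$ be adapted to
$(\mathcal F_t)$, and put $\bar a^t:=\E[a^t\mid\mathcal F_{t-1}]$. Assume that
$\eta\|a^t\|_\infty\le1/2$ for all $t$ and $\sum_t(a_j^t)^2\le V$ for all $j$. Let
$x^t$ be given by line 3 of Algorithm~\ref{alg:run}. With probability at least
$1-(2m+1)e^{-\lambda}$, every $x\in B_1^m\cap\operatorname{dom}g$ satisfies
\[
\sum_{t=1}^T\bigl(g(x^t)-g(x)+\langle\bar a^t,x^t-x\rangle\bigr)
\le\frac{3\lambda}{\eta}+2\eta V .
\]
\end{lemma}

\begin{proof}
Let $\Psi_t$ be the function minimized by $u^t$, and take $u\in\mathcal U_m$ with
$g(Eu)<\infty$. The one-sided derivative of $\omega$ at $u^t$ in the direction
$u-u^t$ is $\omega(u)-\omega(u^t)-\KL(u\|u^t)$, where the value $-\infty$ is
allowed. Since $\Psi_t-\omega$ is convex, optimality of $u^t$ gives
$\Psi_t(u)\ge\Psi_t(u^t)+\KL(u\|u^t)$. We also use the elementary inequality
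\begin{equation}\label{eq:exp}
e^{w-w^2}\le1+w\qquad(|w|\le1/2).
\end{equation}
The Gibbs variational inequality and \eqref{eq:exp} then yield
\[
\Psi_t(u)+\langle q(a^t),u\rangle
\ge\Psi_t(u^t)-\ln\sum_{j,s}u^t_{j,s}e^{-q(a^t)_{j,s}}
\ge\Psi_t(u^t)-\ln(1-\eta\langle a^t,x^t\rangle).
\]
For $t<T$, take $u=u^{t+1}$, so that the left side equals
$\Psi_{t+1}(u^{t+1})-\eta g(x^{t+1})$. For $t=T$, take any $u$ with $Eu=x$. Add
these inequalities, and use $\Psi_1(u^1)\ge\eta g(x^1)-\ln(2m)$ and $\omega\le0$.
We obtain
\begin{equation}\label{eq:pathwise}
\eta\sum_t(g(x^t)-g(x))-\sum_t\ln(1-\eta\langle a^t,x^t\rangle)
\le\ln(2m)+\sum_t\langle q(a^t),u\rangle .
\end{equation}

Each of the $2m+1$ positive random variables
\[
\prod_t(1-\eta\langle a^t,x^t\rangle)\,e^{\eta\langle\bar a^t,x^t\rangle},
\qquad
\prod_t\exp\bigl(\eta sa_j^t-\eta^2(a_j^t)^2-\eta s\bar a_j^t\bigr)
\quad(j\in[m],\ s=\pm1)
\]
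has expectation at most $1$. Indeed, $x^t$ is $\mathcal F_{t-1}$-measurable, so
every factor has conditional mean at most $1$ by \eqref{eq:exp} and $1+w\le e^w$.
By Markov's inequality, all of them are at most $e^\lambda$ with probability at
least $1-(2m+1)e^{-\lambda}$. On that event,
\begin{align*}
-\sum_t\ln(1-\eta\langle a^t,x^t\rangle)
&\ge\eta\sum_t\langle\bar a^t,x^t\rangle-\lambda,\\
\sum_t\langle q(a^t),u\rangle
&\le\eta\sum_t\langle\bar a^t,Eu\rangle+2\eta^2V+\lambda
\qquad\text{for all }u\in\mathcal U_m .
\end{align*}
Substituting into \eqref{eq:pathwise} and using $\ln(2m)\le\lambda$ completes the
proof.
\end{proof}

\subsection{The query bound}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:basic} holds. Let $\eps\in(0,1]$, $\delta\in(0,1)$ and
$\eps':=\eps/(400\lambda^{3/2})$. With probability at least $1-\delta$, PDSM
returns an $\eps$-solution of \eqref{eq:problem} after at most
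\begin{equation}\label{eq:main}
104\lambda\max\{K_0,\,2d_{\eps'}(A)\}
=\cO\Bigl(\lambda^4d_\eps(A)+\frac{\lambda^2}{\eps}\Bigr)
\end{equation}
row and column queries. On the same event it solves $\mathrm{poly}(\lambda/\eps)$
entropic proximal problems and performs $N\cdot\mathrm{poly}(\lambda/\eps)$ further
arithmetic operations.
\end{theorem}

\begin{proof}
For the analysis, continue every run to iteration $T$, ignoring the rule for
abandoning it. The actual run agrees with the continued one until it is abandoned.

\emph{Accuracy of a run.} Fix a budget $K\ge K_0$. The entries of $a^t$ and $b^t$
are at most $2/p$ in absolute value, and $2\eta/p=24\lambda/(\eps K)\le1/2$. Since
$\theta\ge2$, the bound in Lemma~\ref{lem:error} is at most $4\lambda\theta$ for
both predictors. A prediction error enters $a^t$ or $b^t$ only when a request is
made. Hence, for every $j$,
\[
\sum_t(a_j^t)^2\le2T+\frac{8\lambda\theta}{p^2}
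=2T+\frac{\eps^2T^2}{200\lambda}
\le\frac{\eps^2T^2}{100\lambda}=:V,
\]
and the same holds for every coordinate of $b^t$. By \eqref{eq:parameters},
\[
\frac{3\lambda}{\eta}+2\eta V=\frac{\eps T}{4}+\frac{24\eps T}{100}\le\frac{\eps T}{2}.
\]
Apply Lemma~\ref{lem:regret} to both players and add the two bounds, using
\eqref{eq:unbiased}. The terms $\langle Ax^t,y^t\rangle$ cancel, leaving
$\sum_tH((x^t,y^t),z)\le\eps T$ for all $z\in B$. Since $H(\cdot,z)$ is convex,
$G_B(\bar z)\le\eps$ with probability at least $1-(2N+2)e^{-\lambda}$.

\emph{Completion of a run.} Suppose now that also $K\ge d_{\eps'}(A)$. The number
of requests to each predictor is binomial with mean $K$, so it exceeds $2K$ with
probability at most $e^{-K/3}\le e^{-\lambda}$. Assume that this does not happen
and that the conclusion of Lemma~\ref{lem:count} holds for both predictors. This
event has probability at least $1-5e^{-\lambda}$.

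Suppose the run is abandoned because of one of the predictors. Its sets grow by one
element at a time, so at that moment $|J|\le4K$ and $|I|\le25\lambda K$, with
equality in one of the two. Thus
\[
\eps'^2|I||J|\le100\lambda K^2\eps'^2=\theta .
\]
By \eqref{eq:d} and $d_{\eps'}(A^\top)=d_{\eps'}(A)$, we get
$\ln D(I,J)\le d_{\eps'}(A)\le K$. Now \eqref{eq:J} and \eqref{eq:I} give
\[
|J|\le2K+\frac K{\ln2}<3.5K,
\qquad
|I|\le6K+21\lambda K+8(\lambda+1)<25\lambda K,
\]
where we used $\lambda\ge5$ and $K\ge300$. This is a contradiction, so the run is
completed.

\emph{All runs.} A run with $K\ge N$ cannot be abandoned, so only the first $N$
budgets can occur. Let $K^\star$ be the first budget that is at least
$d_{\eps'}(A)$. Except with probability $(N(2N+2)+5)e^{-\lambda}\le\delta$, the
first $N$ continued runs are all accurate and the run with budget $K^\star$ is not
abandoned. A run with budget $K$ makes at most $2(25\lambda K+4K)\le52\lambda K$
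queries. The total is therefore at most $104\lambda K^\star$, and
$K^\star\le\max\{K_0,2d_{\eps'}(A)\}$. Lemma~\ref{lem:dim}(a) gives the second form
of \eqref{eq:main}.

Finally, $d_{\eps'}(A)\le\eps'^{-2}$, so $K^\star$ and $T$ are polynomial in
$\lambda/\eps$. Each score or predicted entry takes $\mathrm{poly}(\lambda K)$
operations. An iteration uses $N$ predicted entries. A read changes at most $N$
scores, and a promotion without a read changes one score. There are at most
$N\lambda$ promotions in a run. This gives the operation count.
\end{proof}

\subsection{Consequences}

Combining \eqref{eq:main} with Lemma~\ref{lem:dim} gives the following.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the query bound \eqref{eq:main} is
both
\[
\cO\Bigl(\lambda^4\bigl(1+\ln C_\eps(A)\bigr)+\frac{\lambda^2}{\eps}\Bigr)
\qquad\text{and}\qquad
\cO\Bigl(\frac{\lambda^{5/2}(1+\Delta(A))}{\eps}\Bigr).
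\]
\end{corollary}

For the examples we quote two results. Recall that
$\operatorname{herdisc}(A):=\max_J\min_{w\in\{\pm1\}^J}\|A_{[n]J}\,w\|_\infty$.
Lov\'asz, Spencer and Vesztergombi \cite{LSV} proved that
$\Delta(A)\le2\operatorname{herdisc}(A)$ for every real matrix. Matou\v sek's
theorem \cite{Ma}, together with Sauer's lemma, shows that a $0/1$ matrix with $k$
columns whose rows form a set system of VC dimension at most $v$, where $v\ge2$,
has hereditary discrepancy at most $c_vk^{1/2-1/(2v)}$.

\begin{corollary}\label{cor:examples}
Suppose Assumption~\ref{ass:basic} holds. With probability at least $1-\delta$,
PDSM finds an $\eps$-solution with the following numbers of queries:
\begin{enumerate}
\item[(a)] $\tO(1/\eps)$ if $A$ is totally unimodular;
\item[(b)] $\tO((1+\gamma)/\eps)$ if $A_{ij}=\langle\alpha_i,\beta_j\rangle$ for
Hilbert space vectors with $\|\alpha_i\|\le\gamma$ and $\|\beta_j\|\le1$;
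\item[(c)] $\tO((1+\gamma)/\eps)$ if, for some ordering of the rows, every column
has total variation at most $\gamma$;
\item[(d)] $\tO((1+\operatorname{herdisc}(A))/\eps)$ for every $A$;
\item[(e)] $\tO(\eps^{-2v/(v+1)})$, with a constant depending on $v$, if $A$ is a
$0/1$ matrix whose rows have VC dimension at most $v$, where $v\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\Delta(A)\le1$. In (b), consider a $k\times k$ submatrix and project the
vectors $\alpha_i$ onto the span of its $k$ vectors $\beta_j$. The submatrix is
then a product of two $k\times k$ matrices, one with rows of norm at most $\gamma$
and one with columns of norm at most $1$. Hadamard's inequality gives
$\Delta(A)\le\gamma$. In (c), subtract from each row of a square submatrix the
preceding row. The columns then have $\ell_1$ norm at most $1+\gamma$, so
$\Delta(A)\le1+\gamma$. Part (d) follows from \cite{LSV}.

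In (e), the two quoted results give $M_k^{1/k}\le2c_vk^{1/2-1/(2v)}$. Put
$a:=(v+1)/(2v)$ and $\kappa:=(2ec_v/\eps)^{1/a}$. Since $(k/e)^k\le k!\le k^k$,
\[
\frac{M_k}{\eps^kk!}\le\Bigl(\frac\kappa k\Bigr)^{ak}
\le\Bigl(\frac{\kappa^k}{k!}\Bigr)^{a}\qquad(k\ge1).
\]
As $2a\ge1$, Lemma~\ref{lem:dim}(b) yields
$d_\eps(A)\le2a\ln\sum_k\kappa^k/k!=2a\kappa$.
\end{proof}

\begin{remark}
Part (b) applies with $\gamma=1$ when $A_{ij}=\mathcal K(s_i,t_j)$ for a positive
definite kernel with $\mathcal K(s,s)\le1$, such as a Gaussian kernel in any
dimension. The method is not given the kernel or the points. Nor is it given the
ordering in (c). The matrices in (a)--(c) may have full rank, and their rows and
columns may have Euclidean norm of order $\sqrt N$.
\end{remark}

\section{Linear Convergence for Sparse Solutions}\label{sec:linear}

Restarting turns a gap bound into a linear rate, as in \cite{XL}. Here the restart
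points must also be sparse, so that the $\ell_1$ radius is controlled by the
Euclidean distance. In this section $\Phi$ is considered on all of
$\R^m\times\R^n$.

\begin{assumption}\label{ass:sparse}
All entries of $A$ lie in $[-1,1]$. The functions $g$ and $f^*$ are proper, lower
semicontinuous and $\mu$-strongly convex in the Euclidean norm. The saddle point
$z^\star$ has at most $k$ nonzero coordinates and $\|z^\star\|_2\le r$. The positive
numbers $\mu,k,r$ are known.
\end{assumption}

Set $\mathbf Z^0=0$ and $\eps=\min\{1,\mu/(64k)\}$. In epoch $\ell=0,1,\dots$,
apply PDSM as in Remark~\ref{rem:scaling}, with center $\mathbf Z^\ell$ and radii
$R_x=R_y=\sqrt{2k}\,2^{-\ell}r$. Obtain $\mathbf Z^{\ell+1}$ from its output by
keeping the $k$ coordinates of largest magnitude and setting the rest to zero. The
scheme stops if the balls miss the domains.

\begin{theorem}\label{thm:linear}
Suppose Assumption~\ref{ass:sparse} holds. With probability at least
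$1-\ell\delta$, we have $\|\mathbf Z^\ell-z^\star\|_2\le2^{-\ell}r$, and each of
the first $\ell$ epochs makes
\[
\cO\bigl(k+\lambda^{5/2}(1+\Delta(A))(1+k/\mu)\bigr)
\]
queries.
\end{theorem}

\begin{proof}
Suppose $\|\mathbf Z^\ell-z^\star\|_2\le r_\ell:=2^{-\ell}r$. This difference has
at most $2k$ nonzero coordinates, so $z^\star$ lies in the balls of epoch $\ell$.
With conditional probability at least $1-\delta$, the output $\bar z$ satisfies
\[
\frac\mu2\|\bar z-z^\star\|_2^2\le H(\bar z,z^\star)\le2k\eps r_\ell^2,
\]
and hence $\|\bar z-z^\star\|_2\le r_\ell/4$. Since $\mathbf Z^{\ell+1}$ is a
nearest $k$-sparse vector to $\bar z$, we have
$\|\mathbf Z^{\ell+1}-z^\star\|_2\le2\|\bar z-z^\star\|_2\le r_\ell/2$. Shifting
the center costs at most $k$ queries, and Corollary~\ref{cor:main} bounds the rest
on the same event. Induction and a union bound finish the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

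\subsection{Arbitrary randomized algorithms}

Neither term of Theorem~\ref{thm:main} can be removed.

\begin{theorem}\label{thm:minimax}
There are absolute constants $c,k_0>0$ such that the following hold for
$\eps\in(0,1/4]$ and every randomized algorithm.
\begin{enumerate}
\item[(a)] For each integer $k$ with $k_0\le k\le1/(4\eps^2)$, there is a
distribution on $k\times k$ matrix games with $|A_{ij}|\le1$, $d_\eps(A)\le4k$ and
$\Delta(A)\le2\eps k$ on which $ck$ queries yield an $\eps$-solution with
probability at most $1/2$.
\item[(b)] Let $k=\lfloor1/(4\eps)\rfloor$. There is a distribution on problems
satisfying Assumption~\ref{ass:basic}, with $A$ a $k\times k$ totally unimodular
matrix and $d_\eps(A)=\ln(1+\eps^{-2})$, on which $q$ queries yield an
$\eps$-solution with probability at most $(q+1)/k$.
\end{enumerate}
Consequently, for sufficiently small $\eps$ and
$\ln(1+\eps^{-2})\le d\le\eps^{-2}$, an algorithm that succeeds with probability
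$2/3$ on all problems satisfying Assumption~\ref{ass:basic} and $d_\eps(A)\le d$
needs $\Omega(d+\eps^{-1})$ queries.
\end{theorem}

\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is
deterministic.

(a) Let $W$ be a $k\times k$ matrix of independent uniform signs, and let
$A:=2\eps\sqrt k\,W$. The bounds on $d_\eps(A)$ and $\Delta(A)$ follow from
Lemma~\ref{lem:dim}(a) and Hadamard's inequality. For fixed $w\in\R^k$, the
variable $W_iw$ is symmetric, with second moment $\|w\|_2^2$ and fourth moment at
most $3\|w\|_2^4$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\mathbb P\bigl(W_iw\ge\tfrac12\|w\|_2\bigr)\ge3/32 .
\end{equation}

Let $q:=\lfloor ck\rfloor$. Let $\mathcal A$ be the event that, for every $w$ with
at most $q$ nonzero coordinates, at least $k/16$ rows satisfy
$W_iw\ge\frac12\|w\|_2$. By Sauer's lemma, affine halfspaces with $q$-sparse
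normals cut out at most $\Pi:=\binom kq(2ek/(q+1))^{q+1}$ subsets of any $2k$
points. The Vapnik--Chervonenkis inequality \cite{VC} states that, for $k$
independent samples and $k\tau^2\ge2$, all these halfspaces have empirical
frequency within $\tau$ of their probability, except with probability at most
$4\Pi e^{-k\tau^2/8}$. Take $\tau=1/32$. For $k\ge1/c$ we have
$\ln\Pi=\cO(ck\ln(1/c))$. Thus $\mathbb P(\mathcal A)\ge7/8$ if $c\le1/32$ is small
enough and $k_0$ is large enough.

Let $J$ be the set of columns read and $(\bar x,\bar y)$ the output, which we may
assume feasible. Write $\bar x=w+w'$, with $w$ supported on $J$ and $w'$ on its
complement. Call a row $i$ \emph{good} if it is unread and
$W_iw\ge\frac12\|w\|_2$. The good rows are determined by the answers to the
queries, and on $\mathcal A$ there are at least $k/32$ of them. Given the answers,
the entries that lie in both an unread row and an unread column are independent
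uniform signs. By \eqref{eq:PZ}, except with probability
$1/8+(29/32)^{k/32}\le1/4$, some good row also has $W_iw'\ge\frac12\|w'\|_2$. In
that case
\[
\max_i(W\bar x)_i\ge\frac12\|\bar x\|_2\ge\frac1{2\sqrt k}.
\]
The same argument for $-W^\top$ gives $\min_j(W^\top\bar y)_j\le-1/(2\sqrt k)$,
except with probability $1/4$. Hence the gap is at least $2\eps$ with probability
at least $1/2$.

(b) Let $A=e_ie_j^\top$ with $(i,j)$ uniform in $[k]^2$. Let $g$ be the indicator
of the point $(1/k,\dots,1/k)$, and let $f^*=0$. A finite gap equals
$(1-\bar y_i)/k$, so an $\eps$-solution has $\bar y_i\ge3/4$. A vector in $B_1^k$
has at most one such coordinate. Consider the queries and the output of the
algorithm when all answers are zero. It can succeed only if one of those queries is
row $i$ or column $j$, or if that output singles out $i$. This has probability at
most $(q+1)/k$.

For the last claim, combine (b) with (a) for $k=\lfloor d/4\rfloor$ whenever this
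is at least $k_0$.
\end{proof}

\subsection{A lower bound for every matrix}

Theorem~\ref{thm:minimax} concerns a class of matrices. For a single matrix no
such bound can hold for all algorithms, since the matrix could be built into the
algorithm. It does hold under a linear-span restriction.

Define the \emph{span size} of $\bar x\in\R^m$ as the least number of vectors among
$e_1,\dots,e_m,A_1^\top,\dots,A_n^\top$ whose span contains $\bar x$. A
\emph{linear-span method} is one whose primal output, when $g=0$ and it starts at
zero, lies in the span of the rows it has used and the vectors $e_j$ for the
columns it has used. SPDHG is such a method, because its primal iterates are
combinations of sampled rows. So is DSPDHG, because its primal iterates are
supported on sampled columns. This remains true for any step sizes, sampling rule,
averaging or restarts.

\begin{theorem}\label{thm:span}
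Let $A\in[-1,1]^{n\times m}$ and $\eps\in(0,1]$. There is $b\in AB_1^m$ with the
following property. For $g=0$ and $f^*(y)=\langle b,y\rangle$, if
$(\bar x,\bar y)\in\R^m\times\R^n$ satisfies $G_B(\bar x,\bar y)\le\eps$, then
$\bar x$ has span size at least
\[
\frac{d_\eps(A)-5}{32\ln(5N/\eps)} .
\]
\end{theorem}

\begin{proof}
If $b=Ax^\circ$ with $x^\circ\in B_1^m$, then testing the gap at $x=x^\circ$ gives
$G_B(\bar x,\bar y)\ge\|A\bar x-b\|_\infty$. Let $k(b)$ be the least span size of a
vector $\bar x$ with $\|A\bar x-b\|_\infty\le\eps$. Choose $b\in AB_1^m$ to
maximize this integer, and call the maximum $k$.

Every point of $AB_1^m$ is then within $\eps$ of a vector that has sup norm at most
$2$ and lies in one of at most $N^k$ subspaces of dimension at most $k$. In each of
these subspaces, the ball of radius $2$ can be covered by
$(1+4/\eps)^k\le(5/\eps)^k$ balls of radius $\eps$. Hence
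$C_{2\eps}(A)\le(5N/\eps)^k$. By Lemma~\ref{lem:dim}(a) and (c),
\[
d_\eps(A)\le16\,d_{4\eps}(A)\le32k\ln(5N/\eps)+16\ln(4/3)\le32k\ln(5N/\eps)+5 .
\qedhere
\]
\end{proof}

\begin{remark}
Suppose that some linear-span method, possibly designed for $A$, solves every
system $Ax=b$ with $b\in AB_1^m$ to gap $\eps$ using $k$ rows and columns.
Theorems~\ref{thm:main} and~\ref{thm:span} show that PDSM then solves every problem
with matrix $A$ that satisfies Assumption~\ref{ass:basic} with $\tO(k+\eps^{-1})$
queries, without being told anything about $A$.
\end{remark}

\section{Conclusion}

For bilinear problems over unit $\ell_1$ balls with bounded entries, the worst-case
number of row and column queries at effective dimension $d$ is $d+\eps^{-1}$, up to
logarithmic factors. Access to both sides of the matrix is used in an essential
way: the rows that have been read reduce the variance of the sampled columns, and
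conversely. This gives the $1/\eps$ rate with only polylogarithmic dependence on the
dimensions for several classes of dense matrices. We have not optimized the
constants or the logarithms. It remains open whether the same query bound can be
achieved with $\tO(m+n)$ arithmetic operations per query, and whether the additive
term $\eps^{-1}$ can be reduced for matrix games with no further constraints.

\begin{thebibliography}{99}\small

\bibitem{ACW} A.~Alacaoglu, V.~Cevher, and S.~J. Wright.
On the complexity of a practical primal-dual coordinate method.
arXiv:2201.07684, 2022.

\bibitem{ALS} N.~Alon, T.~Lee, and A.~Shraibman.
The cover number of a matrix and its algorithmic applications.
In \emph{APPROX/RANDOM}, 2014.

\bibitem{CJST19} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian.
Variance reduction for matrix games. In \emph{NeurIPS}, 2019.

\bibitem{CJST20} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian.
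Coordinate methods for matrix games. In \emph{FOCS}, 2020.

\bibitem{CLS} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction.
\emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Mach. Learn.}, 66, 2007.

\bibitem{CERS} A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb.
Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and
imaging applications. \emph{SIAM J. Optim.}, 28, 2018.

\bibitem{CP} A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to
imaging. \emph{J. Math. Imaging Vision}, 40, 2011.

\bibitem{Cl} K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is
small. \emph{J. ACM}, 42, 1995.

\bibitem{CHW} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff.
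Sublinear optimization for machine learning. \emph{J. ACM}, 59, 2012.

\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling. In \emph{APPROX/RANDOM}, 2016.

\bibitem{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin.
A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 261, 1997.

\bibitem{GK} M.~D. Grigoriadis and L.~G. Khachiyan.
A sublinear-time randomized approximation algorithm for matrix games.
\emph{Oper. Res. Lett.}, 18, 1995.

\bibitem{HK} E.~Hazan and S.~Kale.
Extracting certainty from uncertainty: regret bounded by variation in costs.
\emph{Mach. Learn.}, 80, 2010.

\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford.
Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi.
Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.

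\bibitem{MBJR} A.~Maiti, R.~Boczar, K.~Jamieson, and L.~J. Ratliff.
Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum
matrix game. arXiv preprint, 2023.

\bibitem{Ma} J.~Matou\v sek.
Tight upper bounds for the discrepancy of half-spaces.
\emph{Discrete Comput. Geom.}, 13, 1995.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM J. Optim.}, 19, 2009.

\bibitem{RR} V.~Reis and T.~Rothvoss.
Approximate Carath\'eodory bounds via discrepancy theory. arXiv preprint, 2022.

\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: no regret and experimental
design. In \emph{ICML}, 2010.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

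\bibitem{XL} Y.~Xiao and H.~Liu.
On the convergence of doubly stochastic primal-dual hybrid gradient method.
arXiv:2605.17883, 2026.

\bibitem{ZK} F.~Zhdanov and Y.~Kalnishkan.
An identity for kernel ridge regression. \emph{Theoret. Comput. Sci.}, 473, 2013.

\end{thebibliography}

\end{document}
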